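# Dense Outliers as Erasures: Sharp Small-Error Minimax Risk in Gaussian-Design Regression with Star-Shaped Signal and Outlier Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a vector from $n$ linear measurements corrupted by Gaussian noise of known variance $\sigma^2$ and by additive outliers. The measurement matrix has i.i.d. standard Gaussian entries, and the outliers are independent of the matrix and of the noise. The vector lies in a known set $\Omega$ of diameter at least a fixed multiple of $\sigma$, and the outliers lie in a known set $\mathcal O$. Both sets are star-shaped but otherwise arbitrary, and the dimension may exceed $n$. Let $N$ be $n$ minus the minimax risk of denoising $\mathcal O$, in units of $\sigma^2$. We prove that the minimax mean square error is $o(\sigma^2)$ if and only if the minimax risk of denoising $\Omega$ at noise variance $\sigma^2/N$ is $o(\sigma^2)$, and that the ratio of the two then tends to one. In this regime the outliers cost as much as erasing $n-N$ measurements, a number that does not depend on $\Omega$. The estimator attaining the bound is not computationally efficient.**

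***Index Terms*—Corrupted sensing, dense outliers, Fisher information, minimax denoising, oracle Cramér-Rao bound.**

## I. Introduction

A measurement known to be grossly wrong can be discarded, and its cost is that of one missing sample. Outliers are seldom labeled, however, and interference may affect every measurement. It is then much less clear how much of the data has been lost.

Consider the regression model $y_i=d_i^{\mathrm T}\omega_0+o_i+e_i$, $i=1,\dots,n$, with standard Gaussian regressors $d_i\in\mathbb R^p$ and Gaussian noise $e_i$. Tsakonas, Jaldén, Sidiropoulos and Ottersten [1] showed that the Huber estimate is $\sqrt n$-consistent for any fraction $\kappa_o<1$ of nonzero $o_i$, provided that the outliers are *non-malicious*, i.e., independent of the regressors and the noise. Their benchmark was the oracle Cramér-Rao lower bound (CRLB), which treats outliers as erasures at known positions. Their bound matches it in its dependence on $n$, but not on $\kappa_o$.

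Later work allowed $p$ to grow [2], [3]. D'Orsi, Novikov and Steurer [4] obtained squared error $O(p/((1-\kappa_o)^2n))$, which is optimal up to a constant in their model with bounded inlier errors, and sparse $\omega_0$ is treated in [5]. For general structures on both $\omega_0$ and the outliers, the guarantees of [6], [7] concern particular convex programs. Donoho, Johnstone and Montanari [8] connected the performance of message passing to minimax denoising, and [9], [10] developed this connection for general denoisers. Those results also concern particular algorithms.

Sharp limits over all estimators are known mainly when the errors are i.i.d. The role of the least Fisher information goes back to Huber [11], and Bayes risks for product priors in proportional dimension are given in [12]. Recent finite-sample results for independent errors of unknown law hold up to logarithmic factors [13].

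This paper determines the minimax risk, including its leading constant, when the signal set and the outlier set are both arbitrary star-shaped sets and the error is small. The problem separates into two Gaussian denoising problems. The first involves only the outliers and gives a number of effective measurements. The second involves only the signal. To our knowledge, no such separation has been established before.

*Notation:* We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Unless stated otherwise, $g,g_0,g_1$ are standard Gaussian vectors and $B_t$ is a standard Brownian motion, all independent of everything else. Convolution with $\mathcal N(0,tI)$ is denoted by $P_t$. Differential entropy, Kullback-Leibler divergence and quadratic Wasserstein distance are denoted by $h$, $\mathrm{KL}$ and $W_2$, and $J(f)=\int\|\nabla f\|^2/f$. Logarithms are natural. A set $\mathcal S$ is *star-shaped* if it is nonempty and $t\mathcal S\subset\mathcal S$ for $0\le t\le1$.

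## II. Main Contribution and Context

We observe $D$ and
$$y=D\omega_0+o+e,\qquad \omega_0\in\Omega\subset\mathbb R^p,\quad o\in\mathcal O\subset\mathbb R^n. \tag{1}$$
The matrix $D$ has i.i.d. $\mathcal N(0,1)$ entries, and $e\sim\mathcal N(0,\sigma^2I)$ is independent of $D$. The vector $o$ is deterministic; by conditioning, this covers random outliers independent of $(D,e)$. The estimator knows $\Omega$, $\mathcal O$ and $\sigma$. The quantity of interest is
$$\mathcal R\triangleq\inf_{\hat\omega}\ \sup_{\omega_0\in\Omega,\ o\in\mathcal O}\mathbb E\|\hat\omega(D,y)-\omega_0\|^2 .$$
The minimax risk of denoising a set $\mathcal S$ at noise variance $s$ is
$$M_{\mathcal S}(s)\triangleq\inf_\eta\sup_{x\in\mathcal S}\mathbb E\|\eta(x+\sqrt s\,g)-x\|^2 .$$
We define
$$N\triangleq n-\frac{M_{\mathcal O}(\sigma^2)}{\sigma^2}\in[0,n],\qquad R\triangleq M_\Omega\!\left(\frac{\sigma^2}{N}\right), \tag{2}$$
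with $R=\infty$ if $N=0$.

**Theorem 1:** For every $\varepsilon\in(0,1/2]$ there is a $\zeta>0$, depending only on $\varepsilon$, with the following property. Consider the model (1) with any $n,p\ge1$, any $\sigma>0$, and any star-shaped $\Omega$ and $\mathcal O$ with $\operatorname{diam}\Omega\ge\varepsilon\sigma$.

(i) If $R\le\zeta\sigma^2$, then $(1-\varepsilon)R\le\mathcal R\le(1+\varepsilon)R$.

(ii) If $R>\zeta\sigma^2$, then $\mathcal R\ge\zeta\sigma^2/4$.

Thus, along any sequence of such problems with $\operatorname{diam}\Omega/\sigma$ bounded away from zero, $\mathcal R/\sigma^2\to0$ if and only if $R/\sigma^2\to0$, and then $\mathcal R/R\to1$. No relation between $n$ and $p$ is assumed. The sets may be unbounded and nonconvex, $N$ may be a vanishing fraction of $n$, and no measurement has to be clean.

The small-error condition cannot be dropped from (i). For $\Omega=\mathbb R^p$ and $\mathcal O=\{0\}$ we have $R=\sigma^2p/n$, while $\mathcal R=\sigma^2p/(n-p-1)$ for $n\ge p+2$.

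*Relation with the oracle CRLB:* Apply Theorem 1 a second time, with $\lceil N\rceil$ measurements and no outliers. In the small-error regime, the two minimax risks have ratio tending to one. Non-malicious outliers therefore do act as erasures, as the oracle CRLB suggests. The number of erasures is $M_{\mathcal O}(\sigma^2)/\sigma^2$ rather than the number of corrupted entries, and it is the same for every signal set. Section IV gives cases in which the two counts agree and cases in which they differ.

## III. Proof of Theorem 1

We rescale so that $\sigma=1$. Parts A and B construct one score function that works for all $o\in\mathcal O$. Part C uses it to obtain a rough estimate, and Part D refines this estimate to the sharp constant. Part E proves the converse, and Part F concludes.

### A. Tools

We use the following known facts. All laws are square integrable.

(F1) $M_{\mathcal S}(s)$ is nondecreasing in $s$ and equals the supremum of the Bayes risks of finitely supported priors on $\mathcal S$ [14], [15]. The Bayes risk of a prior $\pi$ on $\mathbb R^n$ is $ns-s^2J(P_s\pi)$ (Brown's identity [15]).

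(F2) Let $f=P_a\mu$ with $a>0$. Then $J(P_tf)$ is nonincreasing in $t$, and $\frac{d}{dt}h(P_tf)=\frac12J(P_tf)$. The Benamou-Brenier formula along the heat flow [16] gives
$$W_2^2(f,P_tf)\le\tfrac t2\,[h(P_tf)-h(f)]\le\tfrac{t^2}4J(f).$$

(F3) If $\phi$ is the standard Gaussian law, then $W_2^2(Q,\phi)\le2\,\mathrm{KL}(Q\|\phi)$ (Talagrand's inequality [16]). We also use Gibbs' formula $\log\mathbb E_\phi e^F=\sup_Q\{\mathbb E_QF-\mathrm{KL}(Q\|\phi)\}$.

(F4) Let $I(t)$ be the mutual information between $\omega$ and $\omega+g/\sqrt t$, and $m(t)$ the corresponding Bayes risk. Then $I'(t)=m(t)/2$ and $m$ is nonincreasing [17].

(F5) Let $G_1,\dots,G_k$ be jointly Gaussian standard vectors with $\operatorname{Cov}(G_i,G_j)=c_{ij}I$. If $(c_{ij})\preceq\operatorname{diag}(q_j)$, then $\mathbb E\prod_jf_j(G_j)\le\prod_j(\mathbb Ef_j(G_j)^{q_j})^{1/q_j}$ for all $f_j\ge0$ [18, Th. 1].

For star-shaped $\mathcal S$, the ratio $M_{\mathcal S}(s)/s=M_{\mathcal S/\sqrt s}(1)$ is nonincreasing. Hence
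$$M_\Omega(x/N)\le xR\ \ (x\ge1),\qquad M_\Omega(x/N)\ge xR\ \ (x\le1). \tag{3}$$
Similarly, by (F1), with $\pi$ ranging over finitely supported priors on $\mathcal O$,
$$\inf_\pi J(P_t\pi)\ge N/t\ \ (t\ge1),\qquad \inf_\pi J(P_t\pi)\le N/t\ \ (t\le1). \tag{4}$$

The first lemma is a form of Ky Fan's minimax theorem [19].

**Lemma 1:** Consider a family of functionals $F_q(w)=c_q+\mathbb E\|w(Y_q)-X_q\|^2$ on the $L$-Lipschitz maps $w$. Suppose that every finite convex combination of them has infimum at most $c$. Then some $w$ satisfies $F_q(w)\le c$ for all $q$.

*Proof:* Each $F_q$ is convex and is continuous under locally uniform convergence. A bound on $F_q(w)$ bounds $w(0)$, so the sublevel sets are compact by the Arzelà-Ascoli theorem. For finitely many $q_i$, separation of convex sets gives $\inf_w\max_iF_{q_i}(w)\le c$. The compact sets $\{F_q\le c+x\}$, $x>0$, thus have the finite intersection property. ∎

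The next lemma applies Yosida regularization [20] to a Bayes rule.

**Lemma 2:** For $s>0$ and $0<\beta<1$, there is a $(1-\beta)^{-1}$-Lipschitz map $\eta$ with $\mathbb E\|\eta(x+\sqrt s\,g)-x\|^2\le M_\Omega(s/\beta^2)$ for all $x\in\Omega$.

*Proof:* By Lemma 1 it suffices to bound the average risk under a finitely supported prior. Let $\psi$ be its posterior mean at noise variance $s/\beta^2$. This map is the gradient of a convex function, so it is monotone, and the equation $\beta z+(1-\beta)\psi(z)=y$ has a unique solution $z$. Put $\eta(y)=\psi(z)$. Monotonicity gives
$$(1-\beta)\|\eta(y)-\eta(y')\|^2\le\langle y-y',\eta(y)-\eta(y')\rangle,$$
which is the Lipschitz bound.

Now let $y=x+\xi$ and $z'=x+\xi/\beta$. Then $\beta(z-z')=(1-\beta)(x-\eta(y))$, so $\langle\eta(y)-\psi(z'),x-\eta(y)\rangle\ge0$. This implies $\|\eta(x+\xi)-x\|\le\|\psi(x+\xi/\beta)-x\|$. Take $\xi=\sqrt s\,g$, square, and average. ∎

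The third lemma is a Gaussian change of variables, as in [21].

**Lemma 3:** Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$, with $\|F\|^2\le\alpha_1$, $\|\nabla F\|_F^2\le\alpha_2$ and $\|\nabla F\|_{\rm op}\le L$. For $|\lambda|\le1/(2L)$,
$$\mathbb E\exp\{\lambda(\langle F(g),g\rangle-\operatorname{div}F(g))\}\le\exp\{\lambda^2(\alpha_1/2+\alpha_2)\}.$$

*Proof:* The map $x\mapsto x-\lambda F(x)$ is a diffeomorphism, so
$$\mathbb E\big[e^{\lambda\langle F,g\rangle-\lambda^2\|F\|^2/2}\det(I-\lambda\nabla F)\big]=1.$$
For $\|A\|_{\rm op}\le1/2$, the power series of the logarithm gives $\log\det(I-A)\ge-\operatorname{Tr}A-\|A\|_F^2$. Substituting this proves the claim. ∎

### B. A Score for the Outlier Set

Write $h_t(Y)=h(Y+B_t)$. Part (a) of the next lemma is a log-Harnack argument, as in [22].

**Lemma 4:** Let $a,t>0$.

(a) $h_a(Y)\le h_{a+t}(Y')+\mathbb E\|Y-Y'\|^2/(2t)$.

(b) If $s$ takes finitely many values in $[0,t]$ and may depend on $Y$, then $h(Y+B_{a+s})\le h_{a+t}(Y)+1$.

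*Proof:* (a) Let $f$ be the density of $Y'+B_{a+t}$. Gibbs' formula gives $\log P_tf(x)\ge P_t\log f(x')-\|x-x'\|^2/(2t)$. Take $x=Y+B_a$ and $x'=Y'+B_a$, and use $h_a(Y)\le-\mathbb E\log P_tf(Y+B_a)$.

(b) Let $f_x$ be the density of $Y_x=Y+B_x$. Put $T=a+t$ and $\tau=(T+a+s)/2$. Since $f_T=P_{T-\tau}f_\tau$ and $T-\tau=\tau-(a+s)$, Jensen's inequality gives
$$h(Y_{a+s})\le-\mathbb E\log f_T(Y_{a+s})\le-\mathbb E\log f_\tau(Y_\tau).$$
By Bayes' rule, $\mathbb E[1/f_x(Y_x)\mid Y_{x'}]=1/f_{x'}(Y_{x'})$ for $x<x'$. Hence $f_T(Y_T)/f_x(Y_x)$ is a mean-one martingale as $x$ decreases from $T$. By Doob's inequality, its maximum over the possible values of $\tau$ exceeds $e^z$ with probability at most $e^{-z}$. The logarithm of this maximum therefore has mean at most one, and $-\mathbb E\log f_\tau(Y_\tau)\le h(Y_T)+1$. ∎

The next construction is a sup-convolution in the manner of [23].

**Lemma 5:** Let $0<\lambda\le a/2$. For any $X$ there is a $\lambda^{-1}$-Lipschitz map $w$ with
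$$\mathbb E\,(2\operatorname{div}w-\|w\|^2)(X+B_a)\ge\Big(1-\frac\lambda a\Big)\frac{h_{a+2\lambda}(X)-h_a(X)}\lambda .$$

*Proof:* Let $f=e^{-U}$ be the density of $X+B_a$, so that $\nabla^2U\preceq I/a$. Let $x(y)$ maximize $U(x)-\|x-y\|^2/(2\lambda)$. Then $x(\cdot)$ is the inverse of $x\mapsto x-\lambda\nabla U(x)$, so its Jacobian is symmetric with spectrum in $(0,2]$. Thus $z(y)=(x(y)-y)/\lambda$ is $\lambda^{-1}$-Lipschitz. Maximality and the bound on $\nabla^2U$ give, for all $y,y'$,
$$U(y')-U(y)-\frac{\|y'-y\|^2}{2\lambda}\le\lambda\langle\nabla U(y),z(y)\rangle-\frac\lambda2\Big(1-\frac\lambda a\Big)\|z(y)\|^2 .$$
Average over an optimal coupling of $y\sim f$ and $y'\sim P_{2\lambda}f$, and let $\Delta h=h_{a+2\lambda}(X)-h_a(X)$. The first two terms contribute at least $\Delta h$, since cross-entropy exceeds entropy. By (F2), the third subtracts at most $\Delta h/2$. Take $w=(1-\lambda/a)z$ and integrate by parts on the right. ∎

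**Proposition 1:** Let $0<\delta\le1/12$, $N\ge3\delta^{-6}$ and $\theta=\delta^5/3$. There is a smooth $v:\mathbb R^n\to\mathbb R^n$ with
$$\|v\|^2\le N,\qquad\|\nabla v\|_{\rm op}\le2\delta^{-2},\qquad\|\nabla v\|_F^2\le\delta^{-3}N, \tag{5}$$
such that, for all $o\in\mathcal O$ and $0\le s\le\delta^3$,
$$\mathbb E\exp\{-\theta\operatorname{div}v(o+\sqrt{1+s}\,g)\}\le\exp\{-\theta(1-6\delta)N\}. \tag{6}$$

*Proof:* For Lipschitz $w$, put $S_w=P_\delta(2\operatorname{div}w-\|w\|^2)$, and let $N_*=(1-5\delta)N-2\delta^{-2}$. We first find a $\delta^{-2}$-Lipschitz $w$ such that
$$\mathbb E_{\tilde g\sim Q}\,S_w(o+\sqrt{1+s}\,\tilde g)+\mathrm{KL}(Q\|\phi)/\theta\ge N_* \tag{7}$$
for all $o\in\mathcal O$, all $s\in[0,2\delta^3]$ and all $Q$ of finite divergence. Stein's identity gives $-S_w(x)=\mathbb E\|w(x+\sqrt\delta g)-g/\sqrt\delta\|^2-n/\delta$, so Lemma 1 applies. It therefore suffices to prove (7) on average, for a random triple $(o,s,Q)$ with finitely many values.

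Let $K$ be the average divergence and $\tilde Y=o+\sqrt{1+s}\,\tilde g$. By (F3), we can couple $\tilde Y$ with $Y=o+\sqrt{1+s}\,g$, where $g$ is independent of the triple, so that $\mathbb E\|Y-\tilde Y\|^2\le3K$. Write $H(t)=h(o+B_t)$. Lemma 4(a) with $t=\delta^3$, followed by Lemma 4(b), gives
$$\begin{aligned}h_\delta(\tilde Y)&\le H(1+\delta+3\delta^3)+1+3K/(2\delta^3),\\ h_{\delta+2\delta^2}(\tilde Y)&\ge H(1+\delta+2\delta^2-\delta^3)-1-3K/(2\delta^3).\end{aligned}$$
In the first line, part (b) is applied to $o$ with random time $s$. In the second, it is applied to $Y$ with random time $2\delta^3-s$.

By (F2) and (4), the two values of $H$ differ by at least $\delta^2(1-2\delta)N/(1+\delta+2\delta^2)$. Lemma 5 with $a=\delta$ and $\lambda=\delta^2$ now gives a $w$ with $\mathbb ES_w(\tilde Y)\ge N_*-3K\delta^{-5}$. This proves (7). By Gibbs' formula,
$$\mathbb E\exp\{-\theta S_w(o+\sqrt{1+s}\,g)\}\le e^{-\theta N_*},\qquad o\in\mathcal O,\ \ s\in[0,2\delta^3]. \tag{8}$$

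It remains to normalize. Let $w_0=P_\delta w$, so that $2\operatorname{div}w_0-\|w_0\|^2\ge S_w$. Let $w_1$ be the projection of $2w_0$ onto the ball of radius $\sqrt N$. We claim that, almost everywhere,
$$\operatorname{div}w_1\ge\min(S_w,N)-2\delta^{-2}. \tag{9}$$
Where $\|w_0\|^2\le N/4$, we have $\operatorname{div}w_1=2\operatorname{div}w_0\ge S_w$. Elsewhere $w_1=\sqrt Nw_0/\|w_0\|$, and
$$\operatorname{div}w_1\ge\frac{\sqrt N}{\|w_0\|}\Big(\frac{N+\|w_0\|^2}2-\frac{N-S_w}2-\delta^{-2}\Big)\ge N-(N-S_w)_+-2\delta^{-2}.$$

Finally, take $v=P_{\delta^3}w_1$. The first two bounds in (5) are inherited from $w_1$. The third is Bessel's inequality applied to $\nabla v(x)=\delta^{-3/2}\,\mathbb E[w_1(x+\delta^{3/2}g)g^{\mathrm T}]$. By Jensen's inequality, (8) and (9), the left side of (6) is at most $2\exp\{-\theta(N_*-2\delta^{-2})\}$. Since $\delta N\ge3\delta^{-5}$, this proves (6). ∎

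### C. A Rough Estimate

We use a tournament over a net, following Le Cam and Birgé [24]. Because $\Omega$ may be unbounded, the error probabilities of the tests must keep decreasing with the distance. We achieve this by summing $v$ over scales. In this part, $c$ and $C$ are absolute positive constants.

**Proposition 2:** If $\bar R\triangleq R+1/N$ is below an absolute constant, there is a randomized estimator $\tilde\omega\in\Omega$ with $\mathbb E\|\tilde\omega-\omega_0\|^4\le C\bar R^2$ for all $\omega_0\in\Omega$ and $o\in\mathcal O$.

*Proof:* Take $v$ from Proposition 1 with $\delta=1/12$. Let $d=N\bar R\ge1$ and $\rho^2=K\bar R$, where $K\ge16$ is an absolute constant chosen at the end. We may assume $\rho^2\le\delta^3$. Let $\mathcal B$ be a maximal $\rho$-separated subset of $\Omega$, and put $r_m=2^m\rho$.

*Size of the net.* Let $\mathcal A\subset\Omega$ be $r$-separated with diameter at most $4r$, where $r\ge\rho$. For $s=r^2/(16d)\ge1/N$, (3) gives $M_\Omega(s)<r^2/16$. At noise variance $s$, a point of $\mathcal A$ can thus be identified with probability at least $3/4$. The mutual information is at most $(4r)^2/(2s)=128d$, so Fano's inequality gives $|\mathcal A|\le e^{Cd}$. Iterating over radii, any ball of radius $2r_m$ contains at most $e^{Cmd}$ points of $\mathcal B$.

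*The tests.* Let $t_0=0$ and, for $j\ge1$,
$$t_j=r_j^2,\quad\nu_j=t_j-t_{j-1},\quad\tau_j^2=1+t_j,\quad\mu_j=\nu_j/\tau_j^2,\quad A_m=N\sum_{j\le m}\mu_j .$$
Then $\rho^2\le\mu_j\le1$, so $A_m\ge Kmd$. Put $v_j(x)=v(x/\tau_j)/\tau_j$. For $b\in\mathcal B$ and a level $m\ge2$, define
$$Y_j=y-Db+B_{t_j},\qquad V=\sum_{j\le m}\nu_jv_j(Y_j),\qquad T=\sum_{j\le m}\nu_j\operatorname{div}v_j(Y_j).$$
By (5) and the Cauchy-Schwarz inequality, $\|V\|^2\le r_m^2A_m$. We say that $b$ *passes level $m$* if $T\ge A_m/4$ and
$$\langle V,D(b'-b)\rangle\le\tfrac12\|b'-b\|^2\,T\quad\text{for all }b'\in\mathcal B\text{ with }r_m\le\|b'-b\|<2r_m .$$
Let $\tilde\omega$ be a point that passes all levels $m\ge k$, with $k\ge2$ as small as possible.

Write $u=\omega_0-b$, $r=\|u\|$ and $Z=D\hat u$, where $\hat u$ is a unit vector with $u=r\hat u$. We need two estimates.

*First estimate.* If $r\le\rho$, then
$$\Pr(T<A_m/4)\le e^{-cA_m}. \tag{10}$$
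Indeed, $Y_j/\tau_j=o/\tau_j+(1+r^2/\tau_j^2)^{1/2}G_j$ with $G_j$ standard Gaussian, and $o/\tau_j\in\mathcal O$. For $i\le j$, the correlation of $G_i$ and $G_j$ is $c_{ij}\le\sqrt2\,\tau_i/\tau_j$. Therefore
$$\sum_i\mu_ic_{ij}\le\frac{\sqrt2}{\tau_j}\int_0^{t_j}\frac{dt}{(1+t)^{1/2}}+\sqrt2\,\tau_j\int_{t_j}^\infty\frac{dt}{(1+t)^{3/2}}\le6 .$$
Schur's test gives $(c_{ij})\preceq\operatorname{diag}(6/\mu_j)$. By (F5) and (6), $\mathbb Ee^{-\theta T/6}\le e^{-\theta A_m/12}$, and (10) follows.

*Second estimate.* If $r\le\rho$ or $r_m/2\le r\le3r_m$, then for every unit vector $x$,
$$\Pr\big(|\langle V,Dx\rangle-\langle u,x\rangle T|\ge r_mA_m/16\big)\le Ce^{-cA_m}. \tag{11}$$
The component of $x$ orthogonal to $\hat u$ contributes a conditionally Gaussian term of variance at most $r_m^2A_m$. So it suffices to show that $\Xi=\langle V,Z\rangle-rT$ satisfies
$$\mathbb Ee^{\lambda\Xi/r_m}\le e^{C\lambda^2A_m},\qquad|\lambda|\le c. \tag{12}$$

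If $r\le\rho$, condition on $e$ and $B$, and apply Lemma 3 to $Z\mapsto V/r_m$. By (5), this map has $\alpha_1=A_m$, $\alpha_2\le Cm4^{-m}A_m$ and $L\le Cm2^{-m}$, which gives (12).

If $r_m/2\le r\le3r_m$, let $\xi_j=Y_j-Y_{j-1}$ and write $\Xi/r=\Xi_1-\Xi_2$, where
$$\Xi_1=\sum_{j\le m}\langle v_j(Y_j),\xi_j\rangle-T,\qquad\Xi_2=\sum_{j\le m}\langle v_j(Y_j),\xi_j\rangle-\frac{\langle V,Z\rangle}r .$$
Apply Lemma 3 to each increment $\xi_j$, conditionally on the past, with $\alpha_1=N\mu_j$, $\alpha_2\le CN\mu_j$ and $L\le C$. This gives $\mathbb Ee^{\lambda\Xi_1}\le e^{C\lambda^2A_m}$ for $|\lambda|\le c$.

For $\Xi_2$, condition on $e$ and consider the map
$$Y_i\mapsto Y_i+\lambda\sum_{i<j\le m}\nu_jv_j(Y_j),\qquad i=0,\dots,m .$$
It is a triangular bijection with unit Jacobian. It sends $rZ=Y_0-o-e$ to $rZ+\lambda V$, and $\xi_j$ to $\xi_j-\lambda\nu_jv_j(Y_j)$. Changing variables in the Gaussian density of $(Y_0,\dots,Y_m)$ yields
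$$\mathbb E\exp\Big\{\lambda\Xi_2-\frac{\lambda^2}2\Big(\sum_{j\le m}\nu_j\|v_j(Y_j)\|^2+\frac{\|V\|^2}{r^2}\Big)\Big\}=1 .$$
The inner bracket is at most $5A_m$. The Cauchy-Schwarz inequality now gives (12).

*Conclusion.* Let $a\in\mathcal B$ satisfy $\|a-\omega_0\|\le\rho$, and note that $\rho\le r_m/4$. Apply (10) and (11) at $a$, with $x$ in the direction of each competitor $b'-a$. Outside the exceptional events, $\langle V,Dx\rangle\le r_mT/4+r_mA_m/16\le r_mT/2$, so $a$ passes level $m$.

Next let $b\in\mathcal B$ have $\ell=\|a-b\|\in[r_m,2r_m)$, and apply (11) at $b$ with $x=(a-b)/\ell$. Here $\langle u,x\rangle\ge3\ell/4$. Outside the exceptional event, either $T<A_m/4$ or $\langle V,Dx\rangle>\ell T/2$. So $b$ fails level $m$.

If no exceptional event occurs at a level $m\ge k$, then $\|\tilde\omega-a\|<r_k$. Consequently
$$\Pr(\|\tilde\omega-\omega_0\|>r_k+\rho)\le\sum_{m\ge k}Ce^{Cmd-cKmd}\le C2^{-5k}$$
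for $K$ large enough. The moment bound follows. ∎

### D. The Sharp Upper Bound

To prove (i), it suffices to show that $\mathcal R/R\to1$ along any sequence of problems with $\operatorname{diam}\Omega\ge\varepsilon$ and $R\to0$. From now on, $c$ and $C$ may depend on $\varepsilon$, and all limits are uniform in $\omega_0$ and $o$. Since $\Omega$ contains a segment of length $\varepsilon/3$, a two-point argument gives
$$M_\Omega(s)\ge c\min(1,s). \tag{13}$$
Hence $N\to\infty$ and $1/N\le CR$.

We correct $\tilde\omega$ by one score step and then denoise. To limit the dependence created by reusing the data, we first add noise to $\tilde\omega$, as in [25].

Fix $0<\delta\le1/14$ and take $v$ from Proposition 1. Put
$$N'=(1-7\delta)N,\qquad s_1=N/N'^2,\qquad t_*=\delta^4N .$$
Lemma 2 and (3) provide two denoisers. The first, $\eta_0$, has risk at most $4\delta^{-4}R$ at noise variance $1/t_*$. The second, $\eta_1$, is $\delta^{-1}$-Lipschitz and has risk at most $(1+C\delta)R$ at noise variance $s_1$. Define
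$$X=\tilde\omega+g_0/\sqrt{t_*},\qquad b=\eta_0(X),\qquad Y=y-Db,\qquad T=\max\{\operatorname{div}v(Y),N'\},$$
$$S=b+\frac{D^{\mathrm T}v(Y)}T+\Big(s_1-\frac{\|v(Y)\|^2}{T^2}\Big)^{1/2}g_1 .$$
The estimate $\hat\omega$ is the projection of $\eta_1(S)$ onto the ball of radius $\sqrt R/\delta$ centered at $\tilde\omega$.

Let $\mathbb P$ be the joint law of $(D,e,B,X,g_1)$. Let $\mathbb Q$ be the law obtained when $X=\omega_0+g_0/\sqrt{t_*}$ instead. By Proposition 2,
$$K\triangleq\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac{t_*}2\,\mathbb E\|\tilde\omega-\omega_0\|^2\le C\delta^4NR=o(N). \tag{14}$$
Define $u,r,\hat u,Z$ from $b$ as in Part C. Since $\tilde\omega\in\Omega$, we have $\mathbb E_{\mathbb P}\|b-\tilde\omega\|^2\le4\delta^{-4}R$. Thus $r=O_{\mathbb P}(\sqrt R)$.

Under $\mathbb Q$, the vector $u$ is independent of $(D,e)$, and $Y=o+e+rZ$. Put
$$Z'=\frac{Z-re}{\sqrt{1+r^2}},\qquad D'=D+(Z'-Z)\hat u^{\mathrm T},\qquad\Theta=\frac{\langle v(Y),Y-o\rangle}{1+r^2}.$$
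Under $\mathbb Q$, $D'$ is a standard Gaussian matrix independent of $(u,Y)$. Hence the vector $G$ defined by
$$\sqrt{s_1}\,G=\frac{D'^{\mathrm T}v(Y)}T+\Big(s_1-\frac{\|v(Y)\|^2}{T^2}\Big)^{1/2}g_1$$
is standard Gaussian under $\mathbb Q$. The identity $Z=Z'/\sqrt{1+r^2}+r(Y-o)/(1+r^2)$ gives
$$S=\omega_0+\sqrt{s_1}\,G+\Delta,\qquad\|\Delta\|\le\frac{r|\Theta-T|+r^2|\langle Z',v(Y)\rangle|}{N'} . \tag{15}$$

Fix $x>0$. Under $\mathbb Q$, given $u$ with $r^2\le\delta^3$, each of the events
$$T\ne\operatorname{div}v(Y),\qquad|\Theta-\operatorname{div}v(Y)|>xN,\qquad|\langle Z',v(Y)\rangle|>N$$
has probability at most $2e^{-c'N}$, with $c'=c'(x,\delta)>0$. This follows from (6), from Lemma 3, and from the Gaussian tail bound, respectively. Every event $E$ satisfies $\mathbb P(E)\le(K+\log2)/\log(1/\mathbb Q(E))$. By (14), and since $r\to0$ in $\mathbb P$-probability, the three events have vanishing $\mathbb P$-probability. Thus (15) gives $\Delta=o_{\mathbb P}(\sqrt R)$.

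By (F3), the $\mathbb P$-law of $G$ is within $W_2$ distance $\sqrt{2K}$ of $\phi$. Therefore $\Lambda=\|\eta_1(\omega_0+\sqrt{s_1}\,G)-\omega_0\|$ satisfies
$$(\mathbb E_{\mathbb P}\Lambda^2)^{1/2}\le\sqrt{(1+C\delta)R}+\delta^{-1}\sqrt{2s_1K}\le(1+C\delta)\sqrt R .$$

When $\|\tilde\omega-\omega_0\|\le\sqrt R/\delta$, the ball contains $\omega_0$, and
$$\|\hat\omega-\omega_0\|\le\Lambda+\delta^{-1}\min\{\|\Delta\|,2\sqrt R\}.$$
The last term is $o(\sqrt R)$ in mean square. Otherwise $\|\hat\omega-\omega_0\|\le2\|\tilde\omega-\omega_0\|$, and by Proposition 2 this case contributes at most $C\delta^2R$ to the risk. Averaging out the auxiliary randomness does not increase the risk. Hence $\limsup\mathcal R/R\le1+C\delta$, and $\delta$ is arbitrary.

### E. The Sharp Lower Bound

A Cramér-Rao argument is not sharp for a general $\Omega$. We show instead that, under a least favorable outlier prior, the whole experiment is close in divergence to a Gaussian observation of the signal.

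Fix a small $\gamma>0$, let $\delta=\gamma^5$, and take $v$ from Proposition 1. By (4), for large $N$ there is a prior $\pi$ on $\mathcal O$ with $J(P_{1-\delta}\pi)\le(1+2\delta)N$. Draw $o\sim\pi$, and let $f=P_1\pi$ be the density of $o+e$. Convexity of divergence gives $\mathrm{KL}(P_\delta\mu\|P_\delta\mu')\le W_2^2(\mu,\mu')/(2\delta)$. With (F2), this yields
$$-\!\int(P_tf)\log f-h(f)=h(P_tf)-h(f)+\mathrm{KL}(P_tf\|f)\le(1+2\delta)N\Big(\frac t2+\frac{t^2}{8\delta}\Big). \tag{16}$$

Put $N_0=(1+\gamma)N$ and $N_1=(1+\gamma)N_0$. By (F1) and (3), there is a finitely supported prior $\Pi$ on $\Omega$ whose Bayes risk, in the notation of (F4), satisfies
$$m(N_1)\ge(1-3\gamma)R,\qquad m(N_0)\le R. \tag{17}$$
Draw the signal $\omega\sim\Pi$ independently of $o$.

*Comparison with a Gaussian experiment.* We give the estimator two further observations. The first is $X_0\sim\mathcal N(\gamma N\omega,\gamma NI)$. Let $b$ be the result of applying to $X_0/(\gamma N)$ the denoiser of Lemma 2 with $\beta=1/2$. Put $u=\omega-b$ and $r=\|u\|$. Then $\mathbb Er^2\le4R/\gamma$. The denoiser is 2-Lipschitz and $1/N\le CR$, so Gaussian concentration gives $\mathbb Er^4=O(R^2)$.

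Let $Y=y-Db=o+e+Du$. The second observation is $X_1\sim\mathcal N(\alpha\omega,\alpha I)$, where $\alpha=N-\|v(Y)\|^2$. Write $\mathcal X=(X_0,Y,D,X_1)$, and let $\mathbb P$ be the law of $(\omega,\mathcal X)$. Any estimator $\hat\omega(D,y)$ is a function of $\mathcal X$.

Define a second law $\mathbb Q$ as follows. The pair $(\omega,X_0)$ has the same law as before, and $Y\sim f$ is independent of it. The matrix $D$ is $v(Y)u^{\mathrm T}$ plus an independent standard Gaussian matrix. Finally, $X_1$ has the same conditional law as before.

Under $\mathbb Q$, the likelihood of $\omega$ is proportional to $\exp(\langle\omega,S\rangle-N_0\|\omega\|^2/2)$, where
$$S=X_0+D^{\mathrm T}v(Y)+\|v(Y)\|^2b+X_1 ,$$
and $S\sim\mathcal N(N_0\omega,N_0I)$ given $\omega$. So $\mathbb Q$ is equivalent to a Gaussian observation with precision $N_0$. A direct computation gives
$$\mathcal E\triangleq\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E_{\mathbb P}\Big[\log\frac{f(o+e)}{f(Y)}-\langle v(Y),Du\rangle+\frac{r^2\|v(Y)\|^2}2\Big].$$

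Condition on $u$. The first term is bounded by (16) with $t=r^2$, and the third is at most $Nr^2/2$. By Stein's identity, $\mathbb E[\langle v(Y),Du\rangle\mid u]=r^2\,\mathbb E[\operatorname{div}v(Y)\mid u]$. If $r^2\le\delta^3$, the last expectation is at least $(1-6\delta)N$ by (6) and Jensen's inequality. In all cases it is at least $-\sqrt{NJ(f)}\ge-2N$, by integration by parts. The leading terms cancel, and eventually
$$\mathcal E\le7\delta N\,\mathbb Er^2+C\delta^{-3}N\,\mathbb Er^4\le30\gamma^4NR. \tag{18}$$

*From divergence to risk.* Let $t=\gamma N_0$, and let $X'\sim\mathcal N(t\omega,tI)$ be conditionally independent of $\mathcal X$ given $\omega$. Comparing its law with $\mathcal N(t\hat\omega,tI)$ gives
$$\frac t2\,\mathbb E_{\mathbb P}\|\hat\omega-\omega\|^2\ge I_{\mathbb P}(\omega;X'\mid\mathcal X)=I_{\mathbb P}(\omega;\mathcal X,X')-I_{\mathbb P}(\omega;\mathcal X). \tag{19}$$
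We bound the two mutual informations in turn.

Let $\ell(\omega,S)=\log[\mathbb Q(\omega\mid S)/\Pi(\omega)]$. Using the $\mathbb Q$-law of $\mathcal X$ as reference, $I_{\mathbb P}(\omega;\mathcal X)\le\mathcal E+\mathbb E_{\mathbb P}\ell(\omega,S)$. The function $\ell$ is concave in $S$, with gradient $\omega-\mathbb E_{\mathbb Q}[\omega\mid S]$. By (F3), applied given $\omega$, we can couple the $\mathbb P$-distributed $S$ with $\tilde S\sim\mathcal N(N_0\omega,N_0I)$ so that $\mathbb E\|S-\tilde S\|^2\le2N_0\mathcal E$. The tangent inequality at $\tilde S$ then gives
$$I_{\mathbb P}(\omega;\mathcal X)\le I(N_0)+\mathcal E+\sqrt{2N_0\,\mathcal E\,m(N_0)}. \tag{20}$$

For the other term, (F3) likewise lets us write
$$\bar S\triangleq\frac{S+X'}{N_1}=\omega+\frac{g+\Delta}{\sqrt{N_1}},$$
with $g$ independent of $\omega$ and $\mathbb E\|\Delta\|^2\le2\mathcal E$. Let $\beta=1-\gamma^2$. Use the trial posterior proportional to $\Pi(\omega')\exp(-\beta N_1\|\omega'-\bar S\|^2/2)$ in the variational lower bound for mutual information. With $z=\omega'-\omega$, this gives
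$$I_{\mathbb P}(\omega;\mathcal X,X')\ge-\mathbb E\log\sum_{\omega'}\Pi(\omega')\exp\Big\{\beta\sqrt{N_1}\langle z,g+\Delta\rangle-\frac{\beta N_1}2\|z\|^2\Big\}.$$
Now use
$$\beta\sqrt{N_1}\langle z,\Delta\rangle\le\frac{\beta(1-\beta)N_1}2\|z\|^2+\frac{\|\Delta\|^2}{2(1-\beta)}.$$
After this substitution, the expression without $\Delta$ is exactly $I(\beta^2N_1)$. Thus
$$I_{\mathbb P}(\omega;\mathcal X,X')\ge I(\beta^2N_1)-\mathcal E/\gamma^2. \tag{21}$$

By (F4),
$$I(\beta^2N_1)-I(N_0)\ge\tfrac12(\beta^2N_1-N_0)\,m(N_1)\ge\tfrac t2(1-4\gamma)\,m(N_1).$$
By (17) and (18), the error terms in (20) and (21) total at most $C\gamma^2NR\le C\gamma tR$. Substituting in (19) gives $\mathbb E\|\hat\omega-\omega\|^2\ge(1-C\gamma)R$ for every estimator. Hence $\liminf\mathcal R/R\ge1$, and (i) is proved.

### F. The Large-Error Case

Suppose that $R>\zeta$, and append $k\ge1$ clean measurements. This cannot increase $\mathcal R$. It replaces $\mathcal O$ by $\mathcal O\times\{0\}^k$, which has the same denoising risk, so it replaces $N$ by $N+k$.

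Choose the least $k\ge1$ with $M_\Omega(1/(N+k))\le\zeta$. It exists because $M_\Omega(s)\le ps$. If $\zeta$ is small enough, (13) forces $N+k\ge2$. Since $M_\Omega(s)/s$ is nonincreasing,
$$M_\Omega\Big(\frac1{N+k}\Big)\ge\frac12M_\Omega\Big(\frac1{N+k-1}\Big)>\frac\zeta2 .$$
Part (i), applied to the enlarged problem, gives $\mathcal R\ge\zeta/4$. This completes the proof of Theorem 1. ∎

## IV. Examples

The two quantities in (2) can be evaluated separately, so any signal model below may be combined with any outlier model.

*Signal models:* For $\Omega=\mathbb R^p$, consistent estimation is possible exactly when $p/N\to0$, and then $\mathcal R\sim\sigma^2p/N$. For $s$-sparse vectors with $s\to\infty$ and $s/p\to0$, the known denoising risk [15] gives
$$\mathcal R\sim\frac{2\sigma^2s\log(p/s)}N$$
whenever $s\log(p/s)=o(N)$, and this condition is necessary for consistency.

*Structured outliers:* The following bound covers many interference models.

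**Proposition 3:** If $\mathcal O$ is contained in a union of $L$ subspaces of codimension $k\ge1$, then
$$N\ge\max\Big\{k-2\sqrt{k\log L},\ \ kL^{-2/k}/\exp(1)\Big\}.$$

*Proof:* Take $\sigma=1$ and a prior $\pi$ on $\mathcal O$. Given the label of a subspace containing $o$, the Fisher information of $o+B_t$ is at least $k/t$. Conditioning on the label lowers the entropy by between $0$ and $\log L$. By (F2), for every $x>0$,
$$\frac x2J(P_1\pi)\ge h(P_{1+x}\pi)-h(P_1\pi)\ge\frac k2\log(1+x)-\log L .$$
For the first bound, use $\log(1+x)\ge x-x^2/2$ and optimize over $x$. For the second, take $1+x=\exp(1)L^{2/k}$. Since $N=\inf_\pi J(P_1\pi)$, the claim follows. ∎

Suppose that the set of $k$ clean positions is one of $e^{o(k)}$ possibilities, and the other entries of $o$ are unrestricted. Then $N\le k$, and Proposition 3 gives $N\sim k$. For $\Omega=\mathbb R^p$ with $p=o(k)$, the oracle value $\sigma^2p/k$ is therefore attained with constant one.

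Suppose instead that $o$ combines at most $\kappa_on$ atoms from a known dictionary of size $O(n)$, with $\kappa_o<1$ fixed. Then $N$ is of order $n$. No incoherence is needed, and the dictionary may contain spikes, sinusoids and steps together.

*The model of [1]:* For $\|o\|_0\le\kappa_on$ with fixed $0<\kappa_o<1$, we have $N\sim(1-m^*)n$. Here $m^*$ is the largest Bayes risk, in unit Gaussian noise, among scalar priors with mass at least $1-\kappa_o$ at zero [8], [15].

Moreover, $m^*>\kappa_o$. To see this, take the prior $(1-\kappa_o)\delta_0+\kappa_o\mathcal N(0,A^2)$ with $A$ large. Knowing the component would give risk $\kappa_oA^2/(1+A^2)$. Uncertainty about the component adds at least order $1/A$, already from observations in $[1,2]$. Hence, for $\Omega=\mathbb R^p$ with $p=o(n)$, the minimax risk exceeds the oracle value by the asymptotic factor $(1-\kappa_o)/(1-m^*)>1$.

*No clean measurements:* For $\|o\|_\infty\le A$, the denoising risk adds over coordinates, so $N/n$ depends only on $A/\sigma$. By [26], $N/n\sim\pi^2\sigma^2/A^2$ as $A/\sigma\to\infty$.

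## V. Discussion and Concluding Remarks

For Gaussian measurement matrices and star-shaped signal and outlier sets, the small-error minimax risk depends on the outliers only through their denoising risk. The same score function proves both directions. It converts the data into an approximately Gaussian observation of the signal, and under a least favorable prior it leaves almost no information behind.

The result has three limitations. The estimator is obtained from a minimax argument and a search over a net, and it needs $\Omega$, $\mathcal O$ and $\sigma$. The risk is not determined when it is comparable to $\sigma^2$ or larger. Finally, the proof uses the Gaussian law of $D$ throughout. The authors of [1] conjectured that this law is inessential for their result, and we do not know whether Theorem 1 extends to other designs.
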